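\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{A Classification of Lov\'asz Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Krokhin minimise skew bisubmodular functions through a convex extension whose value at a point is an average of the function, taken over a distribution that has this point as its mean and does not depend on the function. We determine all finite-valued languages, on any finite set of labels in $\RR^d$, that have an extension of this kind. Our one assumption is that each label is the unique minimiser of a unary objective function of the language plus a linear term. The extension then always comes from a triangulation of the labels and a linear order on them. If there is no such extension, exponentially many points are needed to carry the convex closures at a single mean.

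For two families we also drop the condition on the mean and allow any convex domain. Submodular functions on a finite lattice have a convex extension by averaging in subexponential dimension if and only if the lattice is distributive, and skew $k$-submodular functions have one if and only if $k\le2$.
\end{abstract}

\section{Introduction}
Submodular functions were first minimised efficiently by convex optimisation \cite{GLS,Lovasz}. The link is the {\em Lov\'asz extension}: a point of the cube is rounded at random to a vertex, in a way that does not depend on the function, and the expected value is convex exactly when the function is submodular. Qi \cite{Qi} did the same for bisubmodular functions. Huber and Krokhin \cite{HK} treated the skew bisubmodular functions of \cite{HKP} by moving the three labels to $-\al,0,1$, so that the defining inequality preserves means; see also \cite{FTY}.

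On a larger domain one may place the labels anywhere in any Euclidean space, and one may ask how far the method then reaches. The finite-valued constraint languages that are tractable for explicitly given sums are known \cite{TZ}. Oracle algorithms exist for submodular functions on the pentagon \cite{KL} and on diamonds \cite{FKMTT}, and one for modular lattices has been announced \cite{modular}. For modular lattices there is also an extension that is geodesically convex on a CAT(0) complex \cite{Hirai}. None of this says which classes have a convex extension of the original, Euclidean kind.

Here we classify these classes. We then prove exponential lower bounds for a much more general type of extension, for all non-distributive lattices and for skew $k$-submodular functions with $k\ge3$.

The closest earlier work that we know of starts from a given subdivision. Fujishige \cite{Fujishige} and Iwamasa \cite{Iwamasa} develop discrete convexity for particular simplicial divisions, and Tardella \cite{Tardella} and Tawarmalani, Richard and Xiong \cite{TRX} relate convex envelopes, and their sums, to polyhedral subdivisions. The triangulation of a product that we use is classical \cite{ES}. Our main task is to show that nothing else can occur.

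\subsection{Notation and Definitions}
Let $D\subseteq\RR^d$, $d\ge1$, be a finite set of {\em labels} that affinely spans $\RR^d$, and let $P:=\conv D$. For $\la,f\in\RR^{D^n}$ put $\ip{\la}{f}:=\sum_{\ba}\la(\ba)f(\ba)$. For $\bx\in P^n$ let $\PP(\bx)$ be the polytope of probability distributions on $D^n$ with mean $\bx$. The {\em convex closure} of $f$ is the convex function
$$f^-(\bx):=\min\{\ip{\la}{f}\mid\la\in\PP(\bx)\},$$
and a distribution attaining the minimum is {\em optimal} for $f$ at $\bx$.

A {\em language} $\Gamma$ is a set, possibly infinite, of real-valued functions on powers of $D$. By $\Gamma_n$ we denote its objective functions in $n$ variables. These are the finite non-negative combinations of terms $f(a_{i_1},\dots,a_{i_j})$ with $f\in\Gamma$ and $i_1,\dots,i_j\in[n]:=\{1,\dots,n\}$.

We say that $\Gamma$ {\em exposes} $D$ if every label is the unique minimiser on $D$ of some $u+\ell$ with $u\in\Gamma_1$ and $\ell$ linear. This is automatic if $D$ is in convex position. For the two families defined below it holds however the labels are placed.

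\begin{definition}\label{def:ext}
A {\em Lov\'asz extension} for $\Gamma$ is a choice of $\la_\bx\in\PP(\bx)$, for all $n$ and $\bx\in P^n$, such that for every $f\in\Gamma_n$ the function $\bx\mapsto\ip{\la_\bx}{f}$ is convex and agrees with $f$ on $D^n$.
\end{definition}

For $u:D\to\RR$, a {\em cell} of $u$ is the set of minimisers on $D$ of $u+\ell$ for some linear $\ell$. The convex hulls of the cells form a polyhedral subdivision of $P$, see \cite{DRS}. By linear programming duality, a distribution on $D$ is optimal for $u$ at its mean if and only if its support lies in a cell.

\begin{definition}
An {\em ordered triangulation} consists of a linear order $<$ on $D$ and a triangulation $T$ of $P$ with vertex set $D$. We identify simplices with their vertex sets, and require $T$ to be {\em regular}: its simplices are the cells of some function. A subset of $D^n$ is a {\em chain} if it is totally ordered component-wise and each of its $n$ projections is a simplex of $T$.
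\end{definition}

By Lemma~\ref{lem:chain} below, exactly one $\la_\bx\in\PP(\bx)$ is supported by a chain. We call $f^L(\bx):=\ip{\la_\bx}{f}$ the {\em chain extension} of $f$.

The next notion gives up both the product structure of the domain and the condition on the mean.

\begin{definition}
A {\em convex rounding} for a set $\FF$ of functions on $D^n$ is a convex set $K\subseteq\RR^N$ with a probability distribution $\la_p$ on $D^n$ for each $p\in K$, such that every point mass is among the $\la_p$, and $p\mapsto\ip{\la_p}{f}$ is convex for all $f\in\FF$. Its {\em dimension} is $N$, and its {\em width} is the largest size of the support of a $\la_p$.
\end{definition}

The name is borrowed from \cite{DRY}. We assume neither symmetry nor computability. A convex rounding of exponential dimension always exists, as $K$ may be the simplex of all distributions.

We study this notion for two families. If $D$ is a lattice, $f$ is {\em submodular} if $f(\ba\wedge\bb)+f(\ba\vee\bb)\le f(\ba)+f(\bb)$ for all $\ba,\bb\in D^n$. For the second family, let $D=\{0,1,\dots,k\}$, where $0\prec j$ for $j\in[k]$ and the elements of $[k]$ are incomparable, and fix weights $v_1,\dots,v_k>0$. We call $f$ {\em skew $k$-submodular} if every binary function $g$ obtained from $f$ by fixing variables satisfies
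\begin{equation}\label{eq:two}
g(a,a')+g(b,b')\le g(a,b')+g(b,a')\qquad(a\prec b,\ a'\prec b'),
\end{equation}
and every unary function $g$ obtained in this way satisfies
\begin{equation}\label{eq:one}
\frac{g(b)-g(0)}{v_b}+\frac{g(c)-g(0)}{v_c}\ge0\qquad(b,c\in[k],\ b\ne c).
\end{equation}
Equal weights give the $k$-submodular functions \cite{WZ}. The case $k=2$ with weights $1$ and $\al\le1$ gives the $\al$-bisubmodular functions \cite{HKP}.

\subsection{Results}
\begin{theorem}\label{thm:class}
For a language $\Gamma$ that exposes $D$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ has a Lov\'asz extension.
\item[(ii)] $(f+g)^-=f^-+g^-$ for all $n$ and all $f,g\in\Gamma_n$.
\item[(iii)] There is an ordered triangulation for which the chain extension of every $f\in\Gamma$ is convex.
\end{enumerate}
If they hold, then for each $\bx\in P^n$ one set of at most $dn+1$ points supports an optimal distribution at $\bx$ for every $f\in\Gamma_n$. If they fail, then for all large $n$ there is an $\bx\in P^n$ at which every such set has $2^{\Omega(n)}$ points.
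\end{theorem}
\begin{proof}
Formula \eqref{eq:quantile} below commutes with sums and with substitution of variables, so (iii) implies (i). Under (i), Jensen's inequality gives $\ip{\la_\bx}{f}\le\ip{\mu}{f}$ for all $\mu\in\PP(\bx)$. Hence $f^-(\bx)=\ip{\la_\bx}{f}$, and (ii) follows. That (ii) implies (iii) is Proposition~\ref{prop:main}. The two bounds are Lemmas~\ref{lem:chain} and~\ref{lem:support}.
\end{proof}

All the classes that occur in (iii) behave like the one in \cite{HK}.

\begin{theorem}\label{thm:alg}
Fix an ordered triangulation. The chain extension of $f:D^n\to\RR$ is convex if and only if
\begin{equation}\label{eq:ineq}
f^L\Big(\frac{\ba^1+\dots+\ba^j}{j}\Big)\le\frac{f(\ba^1)+\dots+f(\ba^j)}{j}
\end{equation}
for all $j\le d+1$ and $\ba^1,\dots,\ba^j\in D^n$. These functions form a cone with non-empty interior in $\RR^{D^n}$. If $D$ is rational, the rational-valued ones can be minimised from a value oracle in time polynomial in $n$ and a given bound on the encoding length of the values.
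\end{theorem}

This is proved in Section~\ref{sec:chain}. Our last result shows that, for the two families above, the freedom allowed by a convex rounding does not help.

\begin{theorem}\label{thm:lower}
Let $\FF_n$ be the set of submodular functions on $D^n$ for a fixed finite non-distributive lattice $D$, or the set of skew $k$-submodular functions of $n$ variables for fixed weights and $k\ge3$. Then every convex rounding for $\FF_n$ has dimension $2^{\Omega(n)}$ and width $2^{\Omega(n)}$.
\end{theorem}

This is proved in Section~\ref{sec:lower}. For distributive lattices, represented as rings of sets, and for $k\le2$, the extensions of \cite{Lovasz,HK} have dimension and width $O(n)$. So both families are settled completely. Theorem~\ref{thm:lower} is not a lower bound for minimisation: it applies to the pentagon and to diamonds, where minimisation is tractable. We do not classify convex roundings for arbitrary languages.

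\section{Lov\'asz Extension for an Ordered Triangulation}\label{sec:chain}

\begin{lemma}\label{lem:chain}
For each $\bx\in P^n$, exactly one $\la_\bx\in\PP(\bx)$ is supported by a chain. Its support has at most $dn+1$ points.
\end{lemma}
\begin{proof}
{\bf Construction:} A point $x\in P$ is the mean of exactly one distribution whose support is a simplex of $T$. For $t\in(0,1)$ let $q_t(x)\in D$ be the $t$-quantile of this distribution with respect to $<$. Let $\la_\bx$ be the law of $(q_t(x_1),\dots,q_t(x_n))$ for uniformly random $t$. Each coordinate is non-decreasing in $t$, stays in a simplex and changes at most $d$ times. So the support is a chain of at most $dn+1$ points.\\
{\bf Uniqueness:} If $\mu\in\PP(\bx)$ is supported by a chain, its marginals are supported by simplices and so are those of $\la_\bx$. List the support in increasing order and give its points consecutive subintervals of $(0,1)$, with lengths prescribed by $\mu$. Each coordinate is then the quantile function of its marginal, so $\mu=\la_\bx$.
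\end{proof}

In particular,
\begin{equation}\label{eq:quantile}
f^L(\bx)=\int_0^1f\big(q_t(x_1),\dots,q_t(x_n)\big)\,dt.
\end{equation}
Thus \eqref{eq:ineq} says that $f$ admits, as a fractional polymorphism, the random operation which applies $q_t$ to the average of its $j$ arguments.

If $D$ is a simplex we obtain the submodular functions on a totally ordered domain. If $D=\{-\al,0,1\}$ and $0$ is least in the order, we obtain the extension of \cite{HK}. For a further example, take any convex quadrilateral, cut it along a diagonal, and make the ends of the diagonal least and greatest. This is a two-parameter family of skew versions of submodularity on the lattice $\{0,1\}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Convexity implies \eqref{eq:ineq}. For the converse we adapt the uncrossing argument of \cite{HK}. Let $T$ consist of the cells of $u$. Put $U(\ba):=\sum_iu(a_i)$, and let $\rho(\ba)$ be the sum of the positions of $a_1,\dots,a_n$ in the order $<$. Among the distributions optimal for $f$ at $\bx$, choose $\mu$ to minimise $\ip{\mu}{U}$ and, subject to this, to maximise $\ip{\mu}{\rho^2}$.

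Given $j\le d+1$ points of the support of $\mu$, we may replace a small multiple of their uniform distribution by the same multiple of the chain distribution with the same mean. By \eqref{eq:ineq} the result is still optimal for $f$. The expectation of $u$ does not increase in any coordinate, and it decreases in each coordinate where the $j$ points do not project onto a simplex.

A minimal subset of $D$ that is not a simplex has at most $d+1$ elements, since otherwise Radon's theorem would give two disjoint simplices with intersecting hulls. Hence all projections of the support of $\mu$ are simplices. If the support contained incomparable points $\ba,\bb$, the replacement would turn them into their component-wise minimum and maximum. This keeps $\ip{\mu}{U}$ and increases $\ip{\mu}{\rho^2}$. Therefore $\mu=\la_\bx$, and $f^L=f^-$ is convex.

If $\ba^1,\dots,\ba^j$ form a chain, then \eqref{eq:ineq} is an identity. Otherwise it holds strictly for $MU-\rho^2$ with $M$ large. Indeed, either it is strict for $U$, or the left side merely sorts each coordinate, which keeps the average of $U$ and increases that of $\rho^2$. So the cone has an interior point.

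Finally, for rational data the epigraph of $f^L$, cut off above an upper bound on $f$, is a polytope whose vertices have polynomial encoding length. A ball inside it is known, and a membership test takes at most $dn+1$ evaluations of $f$. The ellipsoid method \cite[Chapters 4 and 6]{GLS} therefore finds a minimiser $\bx$ of $f^L$. Every point in the support of $\la_\bx$ minimises $f$.
\end{proof}

\section{Languages with an Additive Convex Closure}\label{sec:class}

\begin{proposition}\label{prop:main}
If $\Gamma$ exposes $D$ and the convex closure is additive on every $\Gamma_n$, then there is an ordered triangulation such that $f^L=f^-$ for all $n$ and all $f\in\Gamma_n$.
\end{proposition}

The proof takes up the next three subsections. The difficulty is that the optimal distributions need not be unique or supported by chains. We will see that the costs fall into finitely many parts, each governed by one random threshold, and that these thresholds can be merged.

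\subsection{A Joint Rounding}
By additivity, a distribution optimal for a finite sum of functions in $\Gamma_n$ is optimal for each summand. As $\PP(\bx)$ is compact, some distribution is optimal at $\bx$ for all of $\Gamma_n$. Its marginal on any subset of the coordinates has the same property, because $\Gamma_n$ contains functions with unused variables.

By compactness again, and Kolmogorov's extension theorem, there are random labels $R_k(x)$, for $x\in P$ and $k\in\NN$, such that
\begin{equation}\label{eq:joint}
\EE R_k(x)=x\quad\text{and}\quad\EE f\big(R_{k_1}(x_1),\dots,R_{k_n}(x_n)\big)=f^-(\bx)
\end{equation}
for all $f\in\Gamma_n$, whenever the pairs $(x_i,k_i)$ are distinct.

Let $\CC_n\supseteq\Gamma_n$ be the set of all $f:D^n\to\RR$ satisfying \eqref{eq:joint}. It is a convex cone, it is closed under permuting variables, and the convex closure is additive on it. If $v\in\Gamma_1$ exposes the label $a$, then only the point mass is optimal for $v$ at $a$. So $R_k(a)=a$ almost surely. It follows that fixing a variable of a function in $\CC_n$ gives a function in $\CC_{n-1}$.

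Fix $u$ in the relative interior of $\CC_1$. From now on cells are cells of $u$, and $Q(x)$ is the smallest cell whose hull contains $x$. A random label is {\em admissible} for $x$ if it lies in $Q(x)$ and has mean $x$, or equivalently if its law is optimal for $u$ at $x$. In particular, $R_k(x)$ is admissible for $x$.

\begin{lemma}\label{lem:cells}
If $v\in\CC_1$ and $Z$ is admissible for $x$, then $\EE v(Z)=v^-(x)$. Consequently $v$ is affine on every cell, and every singleton is a cell.
\end{lemma}
\begin{proof}
For small $\eps>0$ we have $u-\eps v\in\CC_1$, so $u^-=\eps v^-+(u-\eps v)^-$. A distribution optimal for $u$ is therefore optimal for $v$. On a cell, the expectation of $v$ thus depends only on the mean, which says that $v$ is affine there. Taking for $v$ a function that exposes $a$, we see that only the constant $a$ is admissible for $a$. So $Q(a)=\{a\}$.
\end{proof}

Hence every cell is the vertex set of its hull. The two-element cells are called {\em edges}. They form a connected graph on $D$.

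\subsection{Interacting Edges}
For oriented edges $e=(a,b)$ and $e'=(a',b')$ and for $f\in\CC_2$, put
$$\Delta f(e,e'):=f(b,b')-f(b,a')-f(a,b')+f(a,a').$$
We call $b$ the {\em head} of $e$. If $X\in e$ and $X'\in e'$ are random labels with given laws, then $\EE f(X,X')$ is an affine function, with slope $\Delta f(e,e')$, of the probability that both are heads. For two different variables $R_k(y)$, $R_l(y')$ with $y\in\conv e$ and $y'\in\conv e'$, this probability is therefore as large as the two laws allow if the slope is negative, and as small as they allow if it is positive.

\begin{lemma}\label{lem:orient}
The edges can be oriented so that $\Delta f(e,e')\le0$ for all $f\in\CC_2$ and all edges $e,e'$, including $e=e'$.
\end{lemma}
\begin{proof}
Consider $R_1(y),R_2(y),R_3(y)$ for the midpoints $y$ of all edges, and fix a joint outcome of positive probability. Let the head of an edge be the label which occurs at least twice at its midpoint. For any $e$ and $e'$ there are now two different variables, one at each midpoint, that are both heads with positive probability. If $\Delta f(e,e')>0$, this probability would be $0$.
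\end{proof}

Orienting pairs of labels by the signs of binary interactions is familiar from \cite{KZ,TZ}. We fix the orientation of Lemma~\ref{lem:orient}. Two edges, possibly equal, {\em interact} if $\Delta f(e,e')\ne0$ for some $f\in\CC_2$. An edge that interacts with no edge is {\em idle}. The other edges split into the connected components of the interaction relation, which we call {\em blocks}.

For a block $E$, let $H_E$ be the set of all functions
\begin{equation}\label{eq:h}
h(a)=f(a,a')-f(a,b'),\qquad f\in\CC_2,\ (a',b')\in E.
\end{equation}
By Lemmas~\ref{lem:cells} and~\ref{lem:orient}, each $h\in H_E$ is affine on cells and non-decreasing along oriented edges. It is constant along every edge outside $E$. Choose a finite set $B_E\subseteq H_E$ with the same linear span as $H_E$, and let $B$ be the union of the sets $B_E$.

Finitely many real random variables, each taking finitely many values, are {\em comonotone} if the support of their joint law is totally ordered component-wise. As in Lemma~\ref{lem:chain}, their joint law is then determined by their individual laws.

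\begin{lemma}\label{lem:como}
Let $R^i=R_{k_i}(x_i)$ for $i\in[n]$.
\begin{enumerate}
\item[(a)] For each block $E$, the variables $h(R^i)$ with $h\in B_E$ and $i\in[n]$ are comonotone.
\item[(b)] If $Z$ is admissible for $x_i$ and $h\in B$, then $h(Z)$ and $h(R^i)$ have the same law.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a block $E$. For $t\in(0,1)$, $(a,b)\in E$ and $k\in\NN$, the event $R_k((1-t)a+tb)=b$ has probability $t$. For two different variables on interacting edges these events coincide almost surely, since the slope is negative for some $f$. As $E$ is connected and each of its edges has a partner, they all coincide almost surely with one event $A_t$.

Let $h$ be as in \eqref{eq:h}, and let $Y=R_l((1-t)a'+tb')$ with $l\ne k_i$. Then
$$\EE f(R^i,Y)=\EE f(R^i,a')-\EE\big[h(R^i)\,1_{A_t}\big].$$
The first term on the right is unchanged if $R^i$ is replaced by any admissible $Z$. The optimality of $(R^i,Y)$ therefore gives
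\begin{equation}\label{eq:top}
\EE\big[h(Z)\,1_A\big]\le\EE\big[h(R^i)\,1_{A_t}\big]
\end{equation}
for every $Z$ admissible for $x_i$ and every event $A$ of probability $t$, on any probability space.

(a) Taking $Z$ with the law of $R^i$ in \eqref{eq:top}, we see that, up to null sets, no value of $h(R^i)$ on $A_t$ is smaller than a value off $A_t$. Suppose that of two joint outcomes of positive probability the first has the larger value of $h(R^i)$, say $s$, and the smaller value of $h'(R^{i'})$. For $t=\Pr[h(R^i)\ge s]\in(0,1)$, the event $A_t$ must be $\{h(R^i)\ge s\}$. It contains the first outcome and not the second, which is impossible for $h'(R^{i'})$.

(b) Since $h$ is affine on cells, $\EE h(Z)=\EE h(R^i)$. Together with \eqref{eq:top} for $A=\{h(Z)>s\}$, this gives
$$\EE\max\{h(Z)-s,0\}\le\EE\max\{h(R^i)-s,0\}\qquad(s\in\RR).$$
Integrating over $s\ge\min h$ and using the equality of the means, we get
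\begin{equation}\label{eq:square}
\EE h(Z)^2\le\EE h(R^i)^2.
\end{equation}
Equality forces equality for every $s$, and hence equal laws.

Now let $v:=u-\eps\sum_{h\in B}h^2$. For small $\eps>0$, every cell of $v$ is contained in a cell of $u$ (see \cite[Section 2.3]{DRS}), so every distribution optimal for $v$ is admissible. Among the labels admissible for $x$, the expectation of $u$ is constant, and by \eqref{eq:square} each $R_k(x)$ maximises the expectation of every $h^2$. Hence $v\in\CC_1$. Lemma~\ref{lem:cells} gives $\EE v(Z)=\EE v(R^i)$, so \eqref{eq:square} is an equality for all $h\in B$.
\end{proof}

Different blocks contribute to the costs separately, in the following sense.

\begin{lemma}\label{lem:split}
Every $f\in\CC_n$ is the sum of a constant, of functions in $\CC_1$ applied to single variables, and, for each block $E$, of a function of the numbers $h(a_i)$ with $h\in B_E$ and $i\in[n]$.
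\end{lemma}
\begin{proof}
Fix a label $o$. For $J\subseteq[n]$, let $\ba^J$ agree with $\ba$ on $J$ and equal $o$ elsewhere. Then $f=\sum_{I\subseteq[n]}f_I$, where
$$f_I(\ba):=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(\ba^J).$$
The terms with $|I|\le1$ have the required form, so let $|I|\ge2$.

Let $V_E$ be the span of the functions $h-h(o)$ with $h\in B_E$, and let $V:=\sum_EV_E$. As the graph is connected, an element of $V_E$ is determined by its differences along the edges of $E$. For the same reason, formula \eqref{eq:h} applied to an idle edge gives a constant.

Take distinct $i,l\in I$. As a function of $a_i$, the term $f_I$ vanishes at $o$. It is also a signed sum of functions $g(\cdot,a_l)-g(\cdot,o)$ with $g\in\CC_2$. Telescoping along a path from $o$ to $a_l$ shows that it lies in $V$. This holds for each $i\in I$, so $f_I\in V^{\otimes I}$. We may therefore write $f_I$ as a sum of components, one in $\bigotimes_{i\in I}V_{E_i}$ for each choice of blocks $(E_i)_{i\in I}$.

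Fix such a choice, and take the difference of $f_I$ along an edge of $E_i$ in each variable $i\in I$. This removes all other components, and the numbers obtained in this way determine the chosen one. If $E_i\ne E_l$ for some $i,l$, these numbers are all zero, because edges in different blocks do not interact. So only components with a single block remain.
\end{proof}

\subsection{The Triangulation}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
The function $\sum_{h\in B}h$ increases strictly along every oriented edge that is not idle. Adding a small generic linear function gives a function $\theta$ which has the same property, is injective on $D$, and is affine on cells. Order $D$ by $\theta$, and write $\tp Q$ for the greatest label of a cell $Q$.

Let $T$ be the refinement of the subdivision obtained by pulling the labels in decreasing order. It is a regular triangulation with vertex set $D$, and each of its simplices is contained in $\{\tp Q_0,\dots,\tp Q_j\}$ for some cells $Q_0\subseteq\dots\subseteq Q_j$, see \cite[Section 4.3]{DRS}.

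Let $Q\subseteq Q'$ be cells. Since $\theta$ is affine on $Q'$, there is a path of edges from $\tp Q$ to $\tp Q'$ along which $\theta$ increases. Each edge of this path is idle or is traversed towards its head. So every $h\in B$ is non-decreasing along the path, and hence on every simplex of $T$.

Now let $f\in\CC_n$ and $\bx\in P^n$. Put $R^i:=R_i(x_i)$, and put $Z^i:=q_t(x_i)$ with one uniformly random $t$. Each $Z^i$ is admissible for $x_i$, because $T$ refines the subdivision. All the variables $h(Z^i)$ with $h\in B$ are non-decreasing in $t$, so they are comonotone. By Lemma~\ref{lem:como}, for each block $E$ the families
$$\big(h(Z^i)\big)_{h\in B_E,\,i\in[n]}\qquad\text{and}\qquad\big(h(R^i)\big)_{h\in B_E,\,i\in[n]}$$
have the same joint law. Lemmas~\ref{lem:cells} and~\ref{lem:split} now give
$$f^L(\bx)=\EE f(Z^1,\dots,Z^n)=\EE f(R^1,\dots,R^n)=f^-(\bx),$$
as required.
\end{proof}

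\subsection{Failure of Additivity}
\begin{lemma}\label{lem:support}
Suppose that the convex closure is not additive on some $\Gamma_j$. Then for all large $n$ there is an $\bx\in P^n$ such that any $S\subseteq D^n$ which supports an optimal distribution at $\bx$ for every function in $\Gamma_n$ has size $2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
Take $f,g\in\Gamma_j$ with no common optimal distribution at some $\by\in P^j$. Let $W$ be the union of the supports of the distributions optimal for $f$ at $\by$. By complementary slackness, every element of $\PP(\by)$ supported in $W$ is optimal for $f$. By compactness, there is thus a $\gamma>0$ such that every distribution optimal for $g$ at $\by$ has mass at least $\gamma$ outside $W$.

Let $m:=\lfloor n/(2j)\rfloor$. Form $2m$ disjoint groups of $j$ variables, and let $\bx$ equal $\by$ on every group. For a set $J$ of $m$ groups, let $f_J\in\Gamma_n$ be the sum of $g$ on the groups in $J$ and $f$ on the other groups. A distribution optimal for $f_J$ has an optimal marginal on every group. So its support contains a point that lies outside $W$ on at least $\gamma m$ groups, all of them in $J$. A fixed point has this property for at most a fraction $2^{-\gamma m}$ of the sets $J$. Hence $|S|\ge2^{\gamma m}$.
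\end{proof}

If $\Gamma_n$ has non-empty interior, this is a lower bound for every method, linear or not, that computes $f^-(\bx)$ exactly from the values of $f$ on a set $S$ depending only on $\bx$. Indeed, raising an interior $f$ slightly outside $S$ must then leave $f^-(\bx)$ unchanged, so $S$ supports a distribution optimal for $f$. By taking limits the same holds for all $f\in\Gamma_n$.

\section{Lower Bounds for Convex Roundings}\label{sec:lower}

Let $\FF_n$ be one of the families in Theorem~\ref{thm:lower}. Each is a cone defined by \eqref{eq:two} together with a fixed list of inequalities in one variable. For lattices these are the submodular inequalities for incomparable pairs, see \cite[Section 2.6]{Topkis}.

Let $\rho(a)$ be the position of $a$ in a linear extension of $\prec$. The unary inequalities hold strictly for $u_0(a)=-3^{\rho(a)}$ in the lattice case, and for the indicator function $u_0$ of $[k]$ in the other case. The function $-(\sum_i\rho(a_i))^2$ satisfies \eqref{eq:two} with slack at least $2$, and violates the unary inequalities by $O(n)$. So for a large constant $M_0$, the function
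$$g(\ba):=M_0\Big(M_0\,n\sum_iu_0(a_i)-\Big(\sum_i\rho(a_i)\Big)^2\Big)$$
satisfies
\begin{equation}\label{eq:interior}
g+e\in\FF_n\quad\text{whenever }\|e\|_\infty\le1.
\end{equation}
Put $G:=\max g-\min g+1=O(n^2)$.

Fix a convex rounding of dimension $N$ and width $s$, and let $r:=\min\{N+1,s\}$. For each $\ba\in D^n$ choose $p_\ba\in K$ at which the rounding is the point mass at $\ba$. For a distribution $\mu$ on $D^n$, let $\Lambda(\mu):=\la_p$ with $p=\sum_\ba\mu(\ba)p_\ba$. Then, for $f\in\FF_n$, the function $\mu\mapsto\ip{\Lambda(\mu)}{f}$ is convex and equals $f(\ba)$ at the point mass $\delta_\ba$.

\subsection{Tangents of Low Rank}
We first show that, if $r$ is small, the rounding at a widely spread distribution cannot distinguish a function from variants that differ from it in few places.

\begin{lemma}\label{lem:rank}
Let $\nu$ be the uniform distribution on $Y\subseteq D^n$. Let $h$ and $h_\bz$, for $\bz\in Y$, be functions in $\FF_n$ with values in $[-M,M]$. Suppose that, for each $\ba\in D^n$, we have $h_\bz(\ba)\ne h(\ba)$ for at most a fraction $\eta$ of the $\bz\in Y$. Then
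$$\ip{\Lambda(\nu)}{h}\le\EE_{\bz\sim\nu}\,h_\bz(\bz)+1+4M^2Gr\eta.$$
\end{lemma}
\begin{proof}
Restrict $\Lambda$ to the relative interior of the simplex of distributions on $Y$. By \eqref{eq:interior}, each coordinate of $\Lambda$ is a difference of convex functions. So $\Lambda$ is continuous there, and differentiable almost everywhere. At a point $\mu$ of differentiability put
$$c_\bz:=\Lambda(\mu)+\Lambda'(\mu)(\delta_\bz-\mu)\in\RR^{D^n}\qquad(\bz\in Y).$$
A convex function lies above its tangents, so
\begin{equation}\label{eq:tangent}
\sum_\bz\mu(\bz)c_\bz=\Lambda(\mu)\qquad\text{and}\qquad\ip{c_\bz}{f}\le f(\bz)\quad(f\in\FF_n).
\end{equation}

The vectors $c_\bz$ span a space of dimension at most $r$. The bound $N+1$ holds because $\Lambda$ factors through a linear map to $\RR^N$. The bound $s$ holds because a coordinate of $\Lambda$ that vanishes at $\mu$ has a minimum there, and so has zero derivative.

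Apply \eqref{eq:tangent} to $g+e$, where $e$ is the sign vector of $c_\bz$. This gives $\|c_\bz\|_1\le g(\bz)+1-\ip{c_\bz}{g}$, and hence
\begin{equation}\label{eq:norm}
\sum_\bz\mu(\bz)\|c_\bz\|_1\le G.
\end{equation}
By Auerbach's lemma, the span of the $c_\bz$ has a basis of $\ell_1$-unit vectors in which every vector $c$ has coefficients of absolute value at most $\|c\|_1$. Let $\beta$ be the sum of the entry-wise absolute values of these basis vectors. Then $\|\beta\|_1\le r$, and $|c_\bz|\le\|c_\bz\|_1\,\beta$ entry-wise.

Call $\bz$ {\em good} if $\ip{\beta}{|h_\bz-h|}\le1/G$. The uniform average of the left side is at most $2Mr\eta$, so at most a fraction $2MGr\eta$ of the $\bz$ are not good. For good $\bz$, applying \eqref{eq:tangent} to $h_\bz$ gives
$$\ip{c_\bz}{h}\le h_\bz(\bz)+\|c_\bz\|_1/G.$$
For the others, $\ip{c_\bz}{h}\le h(\bz)\le h_\bz(\bz)+2M$. Average these inequalities with respect to $\mu$, use \eqref{eq:norm}, and let $\mu$ tend to $\nu$.
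\end{proof}

\subsection{Hidden Low Values}
\begin{definition}\label{def:drop}
A function $u\in\FF_1$ {\em drops to $\gamma$} on a pair of labels $\{b,c\}$ if for every $\eps>0$ there is a $\delta>0$ with the following property. For all large $m$ there are $h,h_\bz\in\FF_m$, for $\bz\in\{b,c\}^m$, with values $O(m)$, such that for each $\ba\in D^m$ and uniformly random $\bz$,
$$h(\ba)\ge\sum_iu(a_i),\qquad\Pr[h_\bz(\ba)\ne h(\ba)]\le e^{-\delta m},\qquad\EE h_\bz(\bz)\le(\gamma+\eps)m.$$
\end{definition}

The first construction below uses truncated rank functions of the type found in \cite{GHIM,SF}. The second is in the spirit of the symmetry gap \cite{Vondrak}.

\begin{lemma}\label{lem:lattice}
Let $b,c$ be incomparable elements of the lattice $D$. The indicator function of $\{x\mid x\not\preceq b\wedge c\}$ drops to $\frac12$ on $\{b,c\}$. So does that of $\{x\mid x\not\succeq b\vee c\}$.
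\end{lemma}
\begin{proof}
By lattice duality it suffices to treat the first function. For $\ba\in D^m$ let
$$A(\ba):=\{(i,y)\in[m]\times\{b,c\}\mid a_i\not\preceq y\}.$$
We have $A(\ba\vee\bb)=A(\ba)\cup A(\bb)$ and $A(\ba\wedge\bb)\subseteq A(\ba)\cap A(\bb)$. So any non-decreasing submodular set function of $A(\ba)$ is submodular on $D^m$. Writing $A=A(\ba)$ and $Z=A(\bz)$, this applies to
\begin{align*}
h(\ba)&:=\min\{m,\ |A|\},\\
h_\bz(\ba)&:=\min\big\{m,\ |A\setminus Z|+\min\{|A\cap Z|,(\tfrac12+\eps)m\}\big\}.
\end{align*}
Every $i$ with $a_i\not\preceq b\wedge c$ contributes to $A$, which gives the lower bound on $h$. Also $h_\bz(\bz)\le(\frac12+\eps)m$.

If $h_\bz(\ba)\ne h(\ba)$, then $|A\cap Z|>(\frac12+\eps)m$ and $|A\setminus Z|<(\frac12-\eps)m$. The set $Z$ contains one of $(i,b)$ and $(i,c)$, chosen uniformly and independently for each $i$. So $|A\cap Z|-|A\setminus Z|$ is a sum of at most $m$ independent random signs. By Hoeffding's inequality it exceeds $2\eps m$ with probability at most $e^{-2\eps^2m}$.
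\end{proof}

\begin{lemma}\label{lem:star}
In the skew $k$-submodular case, let $u(0)=0$ and $u(j)=v_j$ for $j\in[k]$. If $b,c\in[k]$ are distinct and $v_b\ge v_c$, then $u$ drops to $\frac12(v_b-v_c)$ on $\{b,c\}$.
\end{lemma}
\begin{proof}
Scale the weights so that $v_b=1$ and $v_c=\al$. We first work on the labels $c,0,b$, which we identify with $-\al,0,1$. The functions $|y-y'|$ and
$$w(y,y'):=\tfrac{2}{1+\al}\max\{0,\ -\al y-y',\ -y-\al y'\}$$
are convex. They are linear on both halves of each of the four rectangles into which the axes cut $[-\al,1]^2$, the halves being separated by the diagonal from the origin. So they equal their Lov\'asz extensions, and are $\al$-bisubmodular by \cite[Lemma 2]{HK}. Note that $w(y,y)=|y|-y$ and $w(1,-\al)=0$.

Define $h_\bz(\ba)$ as $\sum_ia_i$ plus the minimum, over labels $y,y'$, of
\begin{equation}\label{eq:hubs}
2\sum_{i:\,z_i=1}|a_i-y|+2\sum_{i:\,z_i=-\al}|a_i-y'|+m\,w(y,y')+\eps m|y-y'|.
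\end{equation}
Define $h(\ba)$ in the same way but with $y=y'$, which makes it independent of $\bz$. Sums, identification of variables and minimisation over variables preserve $\al$-bisubmodularity, so $h$ and $h_\bz$ are $\al$-bisubmodular. Since $|y|-y$ is $2$-Lipschitz, $h(\ba)\ge\sum_i|a_i|$. The choice $y=1$, $y'=-\al$ gives $\EE h_\bz(\bz)\le(\frac{1-\al}2+2\eps)m$.

Fix $\ba$ and put $\varphi(y):=\sum_i|a_i-y|$. By Hoeffding's inequality, with probability $1-e^{-\Omega(m)}$ the first two terms of \eqref{eq:hubs} are within $\al\eps m/2$ of $\varphi(y)$ and $\varphi(y')$ respectively, for all $y,y'$. In that case, for $y\ne y'$ the value of \eqref{eq:hubs} is at least
$$\Psi(y,y'):=\varphi(y)+\varphi(y')+m\,w(y,y').$$
For $y=y'$ it always equals $\Psi(y,y)$. The function $\Psi$ is symmetric and $\al$-bisubmodular. Its defining inequality for the points $(y,y')$ and $(y',y)$ bounds $\Psi(y,y')$ from below by an average of diagonal values, as the operations in it are commutative. So $h_\bz(\ba)=h(\ba)$ with probability $1-e^{-\Omega(m)}$.

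Finally, extend $h$ and $h_\bz$ to $D^m$ by reading each label outside $\{c,0,b\}$ as $0$ and adding a constant $M_1$ for each occurrence of such a label. This preserves \eqref{eq:two}. Changing one coordinate changes the original functions by $O(1)$. So for large $M_1$ the extensions also satisfy \eqref{eq:one}, and $h(\ba)\ge\sum_iu(a_i)$. As $\eps$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Two Pairings of One Distribution}
A {\em pairing} of a distribution $\pi$ on $D$ is a random subset of $D$, of size one or two, such that a uniformly random element of it has law $\pi$. Suppose that $u\in\FF_1$ drops to $\gamma(S)$ on each pair $S$ that occurs, and put $\gamma(\{a\}):=u(a)$. We call the expectation of $\gamma$ a {\em cost} of the pairing for $u$.

\begin{lemma}\label{lem:pairing}
Let $\bar\gamma$ be a cost of a pairing of $\pi$ for $u$, and let $U(\ba):=\sum_{i\in[n]}u(a_i)$. For every $\eps>0$ there is a $\sigma>0$ such that, if $n$ is large and $r\le e^{\sigma n}$, then
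$$\ip{\Lambda(\pi^n)}{U}\le(\bar\gamma+2\eps)n.$$
\end{lemma}
\begin{proof}
Draw subsets $S_1,\dots,S_n$ independently from the pairing, and let $\mu$ be uniform on $S_1\times\dots\times S_n$. The average of $\mu$ is the product distribution $\pi^n$. So by convexity it suffices to bound the average of $\ip{\Lambda(\mu)}{U}$.

For each subset $S$ that occurs, let $I_S:=\{i\mid S_i=S\}$ and $U_S(\ba):=\sum_{i\in I_S}u(a_i)$. Then $U=\sum_SU_S$. With probability $1-o(1)$, every $|I_S|$ is at least half its expectation. The remaining draws contribute $o(n)$.

If $S$ is a singleton, convexity gives $\ip{\Lambda(\mu)}{U_S}\le\ip{\mu}{U_S}=\gamma(S)|I_S|$. If $S$ is a pair, then $\mu$ is an average of distributions $\nu$ that are uniform on $S^{I_S}$ and fixed in the other coordinates. Take the functions of Definition~\ref{def:drop} on the coordinates in $I_S$. By Lemma~\ref{lem:rank},
$$\ip{\Lambda(\nu)}{U_S}\le\ip{\Lambda(\nu)}{h}\le(\gamma(S)+\eps)|I_S|+1+O\big(n^4re^{-\delta|I_S|}\big).$$
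The last term is $o(1)$ if $\sigma$ is small. By convexity the same bound holds for $\mu$. Now sum over $S$ and average over the draws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We will find $u,u'\in\FF_1$ and two pairings of one distribution $\pi$, with costs $\bar\gamma$ for $u$ and $\bar\gamma'$ for $u'$, such that
$$\bar\gamma+\bar\gamma'<\min(u+u').$$
This suffices. Since $\Lambda(\pi^n)$ is a probability distribution, we have $\ip{\Lambda(\pi^n)}{U+U'}\ge n\min(u+u')$. For small $\eps$ this contradicts Lemma~\ref{lem:pairing} unless $r=2^{\Omega(n)}$. Below we use that if a function drops to $\gamma$ on a pair, then so does every pointwise smaller function in $\FF_1$.

{\bf Lattices:} A non-distributive lattice contains a pentagon or a diamond as a sublattice. So it has elements $a,b,c$, with $c$ incomparable to both $a$ and $b$, such that
$$b\not\preceq a,\qquad a\wedge c=b\wedge c,\qquad a\vee c=b\vee c.$$
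Let $u$ and $u'$ be the indicator functions of $\{x\mid x\not\preceq a\}$ and $\{x\mid x\not\succeq b\}$. Both are submodular, and $u+u'\ge1$. Let $\pi$ be uniform on $\{a,b,c\}$.

For $u$, take $\{a\}$ with probability $\frac13$ and $\{b,c\}$ with probability $\frac23$. As $u(a)=0$ and $b\wedge c\preceq a$, Lemma~\ref{lem:lattice} gives the cost $\frac13$. For $u'$, take $\{b\}$ and $\{a,c\}$ with the same probabilities. As $u'(b)=0$ and $a\vee c\succeq b$, the cost is again $\frac13$. The sum of the costs is $\frac23<1$.

{\bf Skew $k$-submodular functions:} Take distinct $a,b,c\in[k]$ with $v_a\ge v_b\ge v_c$. Let $u$ be as in Lemma~\ref{lem:star}, and let $u'$ agree with $u$ except that $u'(a)=-v_a$. Both satisfy \eqref{eq:one}, and $u+u'\ge0$. Let $\pi$ give $a,b,c$ the probabilities $\frac12,\frac14,\frac14$.

For $u$, take $\{a,b\}$ and $\{a,c\}$ with probability $\frac12$ each. For $u'\le u$, take $\{a\}$ and $\{b,c\}$ with probability $\frac12$ each. By Lemma~\ref{lem:star} the costs are
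$$\frac{2v_a-v_b-v_c}{4}\qquad\text{and}\qquad\frac{-2v_a+v_b-v_c}{4}.$$
Their sum is $-v_c/2<0$.
\end{proof}

\end{document}
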